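# How many covariates make iterative refinement stop? Sharp dimension thresholds in the Contextual Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refinement algorithm of Braun, Tyagi and Biernacki clusters a graph with node covariates at the optimal error rate, but it is run for a preset number of iterations. We ask whether it stops by itself, as Lloyd's algorithm does. For weak signals, the answer is decided by the number $d$ of covariates, informative or not. Consider $n$ nodes, $K$ communities and edge probabilities $p>q$, with a signal below half of the exact recovery threshold, and let $d_*=(n/K)\log(p/q)$. Started from the true partition or from a good graph-based estimate, the algorithm reaches a fixed point within $n$ iterations above $d_*$. Below $d_*$, it is still moving after $\exp(n^{\Omega(1)})$ iterations. For the worst warm start, the threshold is exactly $2d_*$. In particular, appending columns of pure noise makes the algorithm stop, at no cost in the error exponent.

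## 1 Introduction

In the Contextual Stochastic Block Model, a hidden partition of $n$ nodes generates both a random graph and a Gaussian covariate vector for each node. Braun, Tyagi and Biernacki (2022), henceforth BTB, estimate the partition by alternating between parameter estimation and least-squares reassignment of all nodes. In the symmetric model with $d=O(n)$, their variant `IR-LSS` attains the optimal misclustering rate $n^{-c+o(1)}$. Here $c$ is a signal-to-noise ratio, and $c=1$ is the exact recovery threshold.

The method is modelled on Lloyd's algorithm and Classification-EM (Celeux and Govaert, 1992), which stop because every step improves an objective. That argument fails for `IR-LSS`, since the connectivity profile of a node changes when its neighbours are reassigned. So does the algorithm ever settle on a partition, and do the covariates play a role in this?

**Our contributions.** Let $d_*=(n/K)\log(p/q)$.

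- We find two sharp thresholds in the dimension. For $c<1/2$ and $d$ proportional to $n$, Theorems 2 and 3 give the following picture.

| | $d<d_*$ | $d_*<d<2d_*$ | $d>2d_*$ |
|---|---|---|---|
| True or graph-based start | runs for at least $\exp(n^{\Omega(1)})$ steps | stops | stops |
| Worst warm start | cycles forever | cycles forever | stops |

- The thresholds do not involve the Gaussian centres, so they can be crossed by adding noise to the data as extra columns (Corollary 1).
- The range $c<1/2$ is sharp. For $c>1/2$, every warm start stops, for every $d=O(n)$ (Theorem 4).

**Related work.** Guarantees for iterative refinement usually bound the distance to the truth after a prescribed number of steps. This is the case in Lu and Zhou (2016), Gao and Zhang (2022) and BTB, and in the recent work of Liu, Wang and Yue (2026) and Guo, Fang and Lu (2026). Such bounds give termination only when they force the error to be zero. Wang et al. (2021) prove finite termination of a projected power method in this way, above the exact recovery threshold. We know of no published termination result for these block model algorithms below that threshold.

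Several ideas used here come from elsewhere. Oscillations of synchronous label propagation were pointed out by Raghavan, Albert and Kumara (2007). Synchronous threshold networks with fixed symmetric weights have period one or two (Goles and Olivos, 1980; Poljak and Sůra, 1983), and our potential is adapted from the energy of Goles-Chacc, Fogelman-Soulié and Pellegrin (1985). The classical way to exclude period two is to make the interaction matrix positive semidefinite, which on the whole graph would call for $d\gtrsim n\sqrt{\log n}$.

The pull of a high-dimensional point on its own centroid is studied by Lederman et al. (2026), who show that it can freeze Lloyd's algorithm. Here the same effect competes with the edges. That hard nodes are scattered in the graph is familiar from Coja-Oghlan (2006) and Mossel, Neeman and Sly (2016). We also use Gaussian conditioning, as in Bolthausen (2014).

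**Notation.** For a matrix $N$, we write $N_{i:}$ and $N_{:k}$ for rows and columns, $\|N\|$ for the spectral norm and $|N|_\infty$ for the largest absolute entry. The Frobenius product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$. An $O(\cdot)$ term in a matrix identity is entrywise. A labelling $y\in[K]^n$ has membership matrix $Y\in\{0,1\}^{n\times K}$ and class sizes $n_k(y)$. The Hamming distance is $h$, and w.h.p. means with probability $1-o(1)$. Constants may depend on the fixed model parameters.

## 2 The statistical framework

We use the symmetric model of BTB, with $K\ge2$ fixed. The true labelling $z$ has communities $\mathcal C_1,\dots,\mathcal C_K$ of size $m=n/K$.

**The graph** has a symmetric adjacency matrix $A$ with independent Bernoulli entries $A_{ij}$, $i\le j$, of mean $\Pi_{z_iz_j}$. The matrix $\Pi$ has diagonal entries $p=p'\log n/n$ and other entries $q=q'\log n/n$, for constants $p'>q'>0$.

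**The covariates** $X_i\sim\mathcal N(\mu_{z_i},I_d)$ are independent of each other and of $A$. We assume
$$\max_{a,b}\|\mu_a-\mu_b\|^2=O(\log n),\qquad \frac{\min_{a\ne b}\|\mu_a-\mu_b\|^2}{8\log n}\to c_X>0,\qquad \frac{Kd}{n}\to\kappa\in[0,\infty).$$
We number the communities so that $\mu_1,\mu_2$ is a closest pair, and set
$$c_A=\frac{(\sqrt{p'}-\sqrt{q'})^2}{K},\qquad c=c_A+c_X,\qquad w=\log\frac pq .$$
The quantity $\tilde\Delta^2$ of BTB is $(c+o(1))\log n$. The dimension $d_*$ corresponds to $\kappa=w$.

## 3 Why should the dimension matter?

### 3.1 The refinement mechanism

Given $y$, let $W=Y\operatorname{diag}(1/n_k(y))$, $\Pi(y)=W^\top AW$ and $\mu_k(y)=X^\top W_{:k}$. Let $\hat p$ and $\hat q$ be the averages of the diagonal and off-diagonal entries of $\Pi(y)$. One iteration of `IR-LSS` is the map
$$\mathcal T(y)_i=\arg\min_k\ \|X_i-\mu_k(y)\|^2+\lambda(y)\|A_{i:}W-\Pi_{k:}(y)\|^2,\qquad \lambda(y)=\frac{m}{\hat p-\hat q}\log\frac{\hat p(1-\hat q)}{\hat q(1-\hat p)},\tag{1}$$
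with ties going to the smallest label. We write $y^{t+1}=\mathcal T(y^t)$. The **stopping time** is $T(y^0)=\inf\{t:y^{t+1}=y^t\}$.

The map is invariant under translation of the covariates, so we take $\mu_1=0$. Let $x_i$ be the projection of $X_i$ on the span of the centres. The remaining coordinates form a vector $\xi_i\sim\mathcal N(0,I_{d'})$, where $d-K<d'\le d$. The arrays $A$, $x$ and $\xi\in\mathbb R^{n\times d'}$ are independent. Define
$$G=\frac{\xi\xi^\top}{m},\quad \kappa_n=\frac{d'}m,\quad \ell_{ik}=\langle x_i,\mu_k\rangle-\tfrac12\|\mu_k\|^2,\quad L=\ell+wAZ,\quad H=L+GZ .$$
For a labelling $y$, put $U=Y-Z$ and $D(y)=\operatorname{diag}(m/n_k(y))$. We call $y$ **warm** if $h(y,z)\le\epsilon_0n$, where $\epsilon_0>0$ is a small enough constant.

**Lemma 1.** *W.h.p., for every warm $y$, the label $\mathcal T(y)_i$ maximizes row $i$ of a score matrix $S(y)$ satisfying*
$$S(y)=H+wAU+GUD(y)+O\big((h(y,z)/n+n^{-1/2})\log n\big).\tag{2}$$
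*Moreover, let $y^*$ be warm with $|GY^*|_\infty\le\log n$, and let $V=Y-Y^*$. Then $|S(y^*)|_\infty=O(\log n)$, and row $i$ of $S(y)-S(y^*)-wAV-GVD(y)$ is*
$$O\big(h(y,y^*)\log n/n+(h(y,z)/n+n^{-1/2})\|(AV)_{i:}\|\big).\tag{3}$$

Replacing $G$ by its mean in the third term of (2) gives the **ideal score**
$$\bar S(y)=H+(wA+\kappa_nI)U .$$
Each neighbour casts a vote of weight $w$, and each node casts a vote of weight $\kappa_n$ for its own current label. When $\kappa<w$, two adjacent undecided nodes can keep exchanging labels.

The off-diagonal part of $G$ cannot simply be discarded. Its entries have order $n^{-1/2}$ when $\kappa>0$, while far more than $\sqrt n$ nodes are misclassified when $c<1/2$. This is the source of the second threshold.

### 3.2 Initialization

For $N\in\mathbb R^{n\times K}$, let $\operatorname{mar}_i(N)=N_{iz_i}-\max_{k\ne z_i}N_{ik}$. Define the sets of borderline nodes
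$$B(u)=\{i:\operatorname{mar}_i(L)\le u\},\qquad B'(u)=\{i:\operatorname{mar}_i(wAZ)\le u\},\qquad \bar B(u)=B(u)\cup B'(u).$$
Fix a deterministic sequence $\tau$ with $(\log n)^{3/4}\le\tau=o(\log n)$, and write $B,B',\bar B$ for these sets at $u=\tau$.

A start $y^0$ is **graph-based** if it is a function of $A$ and $z$ and, for some such $\tau$, its errors lie in $B'$ w.h.p. We then work with that $\tau$.

The truth $z$ is one example. For $K=2$, so is the sign of the second eigenvector $u_2$ of $A$. Indeed, Abbe et al. (2020, equation (1.2) and Theorem 1.1) show that, up to sign, $|u_2-Au_2^*/\lambda_2^*|_\infty=o_{\mathbb P}(n^{-1/2})$, where $(\lambda_2^*,u_2^*)$ is the second eigenpair of $\mathbb EA$.

The error rate in the next lemma is that of BTB. We reprove it because we also need to locate the errors.

**Lemma 2.** *There is $t_0=O(\log n/\log\log n)$ such that, w.h.p., for every warm start and every $t\ge t_0$,*
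$$h(y^t,z)\le2|B|\le n^{1-c+o(1)}.$$
*If $c>1/2$, all errors of these iterates lie in $B$.*

## 4 Theoretical analysis

Section 4.1 gives a general stopping criterion. Sections 4.2 and 4.3 establish the two thresholds, and Section 4.4 treats stronger signals. Deferred proofs and the technical Lemmas 5–7 are in the supplementary material.

### 4.1 Analysis principle

Fix $\epsilon,\rho>0$ and $j\in\{0,1,2\}$. Consider iterates $y^0,\dots,y^{N+1}$ with $N=\lfloor n/2\rfloor$, and let $R_t=\{i:y_i^t\ne y_i^{t-1}\}$.

**Condition 1 (confinement).** There is a labelling $y^*$ with $h(y^*,z)\le n^{1-\epsilon}$ and $|GY^*|_\infty\le\log n$, such that $h(y^t,y^*)\le s:=dn^{-\epsilon}$ for all $t$.

**Condition 2 (sparse moves).** For every $t$, at least $\rho|R_t|$ nodes $i\in R_t$ have at most $j$ neighbours in $R_t\setminus\{i\}$.

**Condition 3 (inertia).** Either $\kappa>jw$, or else $j=0$ and row $i$ of $A(Y^t-Y^*)$ vanishes for all $t$ and every node $i$ that ever moves.

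**Theorem 1.** *W.h.p., every trajectory satisfying Conditions 1–3 has $T(y^0)\le n/2$.*

*Proof.* We work on the events of Lemmas 1 and 5. If $s<1$, the trajectory is constant. Otherwise $d\ge n^\epsilon$, so $\kappa_n\asymp d/n$ and $s\log n/n=o(\kappa_n)$. Put
$$V^t=Y^t-Y^*,\quad D_t=D(y^t),\quad r_t=|R_t|\le2s,\quad \tilde S^t=S(y^*)+wAV^t+GV^tD_t .$$
We have $D_t=I+o(1)$ and $\|D_t-D_{t-1}\|=O(r_t/n)$. By (3) and Condition 3, $S(y^t)=\tilde S^t+o(\kappa_n)$ on every row whose node ever moves.

Consider the potential
$$\mathcal E_t=\langle S(y^*),V^t+V^{t-1}\rangle+w\langle V^t,AV^{t-1}\rangle+\langle V^t,GV^{t-1}D_{t-1}\rangle .$$
It satisfies $|\mathcal E_t|=O(s\log n)$. Since $A$ and $G$ are symmetric,
$$\mathcal E_{t+1}-\mathcal E_t=\langle V^{t+1}-V^{t-1},\tilde S^t\rangle+\langle V^{t-1},GV^t(D_t-D_{t-1})\rangle .$$
The last term is $O(sr_t/n)=o(\kappa_nr_t)$. Hence
$$\mathcal E_{t+1}-\mathcal E_t\ge\sum_i\Big[S_{i,y_i^{t+1}}(y^t)-S_{i,y_i^{t-1}}(y^t)\Big]-o(\kappa_n)(r_t+r_{t+1}).\tag{4}$$
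Every bracket is nonnegative, because $y_i^{t+1}$ maximizes $S_{i:}(y^t)$.

Let $R'\subset R_t$ be the set of nodes from Condition 2. Let $\Delta=V^t-V^{t-1}$, and obtain $\Delta'$ by setting the rows of $\Delta$ outside $R'$ to zero. The $i$-th bracket is at least $\langle\Delta_{i:},S_{i:}(y^t)\rangle$. Also $\langle\Delta_{i:},S_{i:}(y^{t-1})\rangle\ge0$, by the choice of $y_i^t$. So the sum in (4) is at least $\langle\Delta',S(y^t)-S(y^{t-1})\rangle$. Up to $o(\kappa_nr_t)$, this equals
$$w\langle\Delta',A\Delta\rangle+\langle\Delta',G\Delta D_t\rangle+\langle\Delta',GV^{t-1}(D_t-D_{t-1})\rangle .$$

Nonzero rows of $\Delta$ have squared norm $2$, and loops contribute nonnegatively. The first term is therefore at least $-2jw|R'|$. By Lemma 5(c), the second is $2\kappa_n|R'|+o(\kappa_nr_t)$. The third is $O(\sqrt{r_ts}\,r_t/n)=o(\kappa_nr_t)$. Thus
$$\mathcal E_{t+1}-\mathcal E_t\ge2\rho(\kappa_n-jw)r_t-o(\kappa_n)(r_t+r_{t+1}),$$
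and $\kappa_n-jw\gtrsim\kappa_n$ by Condition 3. Summing over $t$ gives
$$\sum_{t=1}^Nr_t=O(s\log n/\kappa_n)=O(n^{1-\epsilon}\log n)<N .$$
So some $r_t$ is zero. ∎

### 4.2 The threshold for graph-based starts

Let $T_*=\lfloor\exp(n^{c_A/4})\rfloor$.

**Theorem 2.** *Assume $c<1/2$, and let $y^0$ be graph-based. The following hold w.h.p.*

1. *If $\kappa>w$, then $T(y^0)\le n$.*
2. *If $\kappa<w$, then at least $n^{1-2c-o(1)}$ nodes change label at each of the first $T_*$ iterations. If $d\le n^c$, they do so forever.*

*Sketch of proof.* The set $\bar B$ induces a forest of bounded trees. If all moves stay in this forest, its leaves give Condition 2 with $j=1$. For the converse, many of the trees are single edges whose endpoints swap labels under the ideal score.

Both parts require control of the off-diagonal entries of $G$ along a long trajectory that depends on $G$. Nodes that always share a label affect the centroids only through the sum of their covariates. Their deviations from their own average thus remain independent of the trajectory, as long as they stay together. Appendix B makes this precise.

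### 4.3 The threshold for arbitrary warm starts

**Theorem 3.** *The following hold w.h.p.*

1. *If $\kappa>2w$, then $T(y^0)\le n$ for every warm $y^0$.*
2. *If $c<1/2$ and $0<\kappa<2w$, there are labellings $y^+\ne y^-$, each with at most $n^{1-c+o(1)}$ errors, such that $\mathcal T(y^+)=y^-$ and $\mathcal T(y^-)=y^+$.*

*Proof of part 1.* Restart the clock at $t_0$. By Lemmas 2 and 5(b), Condition 1 holds with $y^*=z$ and $\epsilon=\min(c,1)/2$. By Lemma 5(a), each $R_t$ induces a graph of average degree at most $5/2$, ignoring loops. At least one sixth of its nodes therefore have degree at most two. Apply Theorem 1 with $j=2$. ∎

*Sketch of proof of part 2.* Inertia creates $n^{1-c-o(1)}$ nodes that keep whichever of two labels they are given. We relabel about $\sqrt n\log n$ of them. They are chosen so that the shift in the centroids makes the four nodes of a prescribed 4-cycle undecided, and changes no other decision. On that cycle each node faces two opposing votes, which outweigh its inertia. See Appendix C.

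Appending independent $\mathcal N(0,1)$ columns to $X$ increases $d$ and leaves $c$ unchanged. Lemma 2 and Theorem 3 thus give the following.

**Corollary 1.** *Fix $\eta>0$ and append $\lceil(2+\eta)d_*\rceil$ columns of standard Gaussian noise to the covariates. W.h.p., from every warm start, `IR-LSS` then stops within $n$ iterations at a partition with misclustering rate at most $n^{-c+o(1)}$.*

### 4.4 Stronger signals

**Theorem 4.** *If $c>1/2$, then for every $\kappa\ge0$, w.h.p. $T(y^0)\le n$ for every warm $y^0$.*

*Sketch of proof.* The moves are eventually confined to $B$, which now spans no edge. Theorem 1 applies with $j=0$. See Appendix D.

## 5 Future work

We have not treated the critical values $\kappa=w$, $\kappa=2w$ and $c=1/2$. The bound of $n$ iterations is probably far from tight for graph-based starts. When $d>n^c$, Theorem 2 proves oscillation only up to time $T_*$, and we do not know whether it lasts forever. Finally, the initializer `EM-Emb` of BTB uses the covariates, so Theorem 2 does not cover it.

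# Supplementary Material

Appendix A proves Lemmas 1 and 2. Appendices B–D complete the proofs of Theorems 2–4. The technical lemmas in Appendix E do not depend on the other results.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $\bar x_k$ be the average of the $x_i$ with $y_i=k$, and put
$$\alpha_k=\frac m{n_k(y)},\qquad \beta_{kl}=\frac{\lambda(y)(\Pi_{kl}(y)-q)}{n_l(y)},\qquad \gamma_k=\frac{\lambda(y)}2\big(\|\Pi_{k:}(y)\|^2-\|\Pi_{k:}\|^2\big).$$
Multiply the criterion in (1) by $-1/2$. Up to terms that do not depend on $k$, the result is
$$S_{ik}(y)=\langle x_i,\bar x_k\rangle-\tfrac12\|\bar x_k\|^2+\alpha_k(GY)_{ik}-\tfrac12\Big(\frac{\alpha_k^2}mY_{:k}^\top GY_{:k}-\kappa_n\Big)+\sum_l\beta_{kl}(AY)_{il}-\gamma_k .$$
At $y=z$, Chebyshev's inequality gives, w.h.p.,
$$\bar x_k=\mu_k+O\big(\sqrt{\log n/n}\big),\qquad \Pi_{kl}(z)=\Pi_{kl}\big(1+O(n^{-1/2})\big),\qquad \frac{Z_{:k}^\top GZ_{:k}}m=\kappa_n+O(n^{-1/2}\log n).$$
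Also $\max_i\|x_i\|=O(\sqrt{\log n})$ w.h.p., and all degrees are $O(\log n)$. Hence $\beta(z)=wI+O(n^{-1/2})$ and $S(z)=H+O(n^{-1/2}\log n)$.

Take two warm labellings $y,y^*$ at distance $r$. By the degree bound, their values of $n_k/m$ and $n\Pi_{kl}/\log n$ differ by $O(r/n)$. For small $\epsilon_0$, the quantities $\alpha$, $\beta$ and $\gamma/\log n$ are functions of these values with bounded derivatives, so they also differ by $O(r/n)$. The means $\bar x_k$ differ by $O(r\sqrt{\log n}/n)$. Finally, since $\|G\|=O(1)$,
$$Y_{:k}^\top GY_{:k}-Y_{:k}^{*\top}GY^*_{:k}=2V_{:k}^\top GY_{:k}^*+V_{:k}^\top GV_{:k}=O(r\log n).$$
Subtracting the two scores gives
$$S(y)-S(y^*)=AV\beta(y)^\top+GVD(y)+O(r\log n/n).$$
As $\beta(y)=wI+O(h(y,z)/n+n^{-1/2})$, this proves (3). Taking $y^*=z$ gives (2). Each term of $S_{ik}(y^*)$ is $O(\log n)$. ∎

**Proof of Lemma 2.** Let $\tau\le u\le\log n$. Let $y$ be warm with $h(y,z)\le\epsilon_1nu/\log n$, where $\epsilon_1$ is a small constant. We have $|GZ|_\infty=o(\tau)$ and $|(\mathbb EA)U|_\infty\le p\,h(y,z)$. By (2), the matrix $S(y)$ is therefore within $u/8$, entrywise, of
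$$L+w(A-\mathbb EA)U+GUD(y).$$
By Lemma 5, the sum of the last two terms has squared Frobenius norm $O(h(y,z)\log n)$. A node outside $B(u)$ can be misclassified by $\mathcal T(y)$ only if its row of that sum has an entry of size at least $u/4$. Thus
$$\#\{i\notin B(u):\mathcal T(y)_i\ne z_i\}\le\frac{C\log n}{u^2}\,h(y,z).\tag{5}$$
The factor in front of $h(y,z)$ is $O((\log n)^{-1/2})$.

First iterate (5) with $u=\min(c,1)\log n$, which is allowed if $\epsilon_0$ is small. By Lemma 6(a), the error falls to $n^{1-c/2+o(1)}$ in $O(\log n/\log\log n)$ steps. Then iterate with $u=\tau$. In another $O(\log n/\log\log n)$ steps, the error falls to at most $2|B|$ and stays there.

Now let $c>1/2$, and let $U_B$ keep only the rows of $U$ in $B$. Lemmas 5(b) and 6 give $|AU_B|_\infty=O(1)$ and
$$|GU_B|_\infty\le\kappa_n+O(|B|\sqrt d\log n/n)=O(1).$$
These terms can be absorbed in the $u/8$ above. So (5) holds at $u=\tau$ with $h(y,z)$ replaced by the number of errors outside $B$. That number reaches zero after $O(\log n/\log\log n)$ more steps. ∎

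## B Proof of Theorem 2

In Appendices B and C we have $c<1/2$. By Lemmas 5(b) and 6(b), if all but at most four errors of $y$ lie in $\bar B$, then $\bar S(y)=L+O(\sqrt{\log n})$. For such $y$,
$$\operatorname{mar}_i(\bar S(y))\ge\tau/2\qquad\text{for all }i\notin B.\tag{6}$$

### B.1 Decoupling the Gram matrix

Let $P_1=ZZ^\top/m$, and let $P_2$ be the orthogonal projector of $\mathbb R^{d'}$ onto the row space of $P_1\xi$. Put $\Psi(N)=(I-P_1)N(I-P_2)$. With an independent copy $\xi'$ of $\xi$, define
$$\mathcal F=\sigma(A,x,P_1\xi,\xi P_2),\qquad \zeta=\Psi(\xi)+\xi'-\Psi(\xi'),\qquad \Gamma=\frac{\zeta\zeta^\top}m,\qquad \Gamma^\circ=\Gamma-\kappa_nI .$$
Since $P_1\xi(I-P_2)=0$, we have
$$\xi=\xi P_2+\Psi(\zeta).\tag{7}$$

**Lemma 3.** *The matrix $H$ is $\mathcal F$-measurable. The matrix $\zeta$ has i.i.d. standard Gaussian entries and is independent of $\mathcal F$. Moreover:*

*(a) W.h.p., for all warm $y$,*
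$$S(y)=\bar S(y)+\Gamma^\circ UD(y)+O\big((h(y,z)/n+n^{-1/2})\log n\big).$$

*(b) For any given $\mathcal F$-measurable $v\in\mathbb R^n$, w.h.p. $|\Gamma^\circ v|_\infty=O(\|v\|\log n/\sqrt n)$.*

*Proof.* The identity $GZ=\xi P_2\xi^\top Z/m$ shows that $H$ is measurable. Given $P_1\xi$, the map $\Psi$ is an orthogonal projection. The matrix $\Psi(\xi)$ is standard Gaussian on its range and independent of $\xi P_2$. The term $\xi'-\Psi(\xi')$ supplies the complementary coordinates. So $\zeta$ is standard Gaussian given $\mathcal F$, and Lemma 5(b) also applies to $\Gamma$.

By (7),
$$G=(I-P_1)\Gamma(I-P_1)+\tfrac1m\xi P_2\xi^\top-\tfrac1m(I-P_1)\zeta P_2\zeta^\top(I-P_1).$$
The projector $P_2$ has rank at most $K$, and the rows of $P_1\xi$ have norm $O(1)$ w.h.p. Hence all rows of $\xi P_2$ and $(I-P_1)\zeta P_2$ have norm $O(\sqrt{\log n})$ w.h.p. The first term differs from $\Gamma$ by $O(|\Gamma Z|_\infty/m)$. Therefore $|G-\Gamma|_\infty=O(\log n/n)$, and (a) follows from (2).

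For (b), condition on $\mathcal F$ and $\zeta_i$. The sum $\sum_{l\ne i}\Gamma_{il}v_l$ is then centred Gaussian with variance at most $\Gamma_{ii}\|v\|^2/m$. Take a union bound over $i$, and use Lemma 5(b) for the diagonal. ∎

### B.2 Forced trajectories

A **schedule** is an $\mathcal F$-measurable choice of:

- a set $F\subset\bar B$ of free nodes;
- a partition of the other nodes into $O(1)$ groups, each contained in one community;
- a label sequence for each group, agreeing with $y^0$ at time $0$.

We require the sets $\mathcal C_a\setminus\bar B$ to be among the groups and to keep label $a$. The **forced trajectory** $\hat y^t$ starts at $y^0$. It updates free nodes by $\mathcal T$ and gives the other nodes their prescribed labels. Its errors always lie in $\bar B$.

**Lemma 4.** *For any given schedule, w.h.p., for all $t\le T_*$, all groups $\Lambda$, all $i\in\Lambda$ and all $k$,*
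$$|S_{ik}(\hat y^t)-\bar S_{ik}(\hat y^t)|\le n^{-c_A/3}+\frac{|F|\log n}{\sqrt{n|\Lambda|}} .$$

*Proof.* Let $\mathcal F'$ be generated by $\mathcal F$, the rows $\zeta_l$ for $l\in F$, and the group averages $\bar\zeta_\Lambda$. Each community is a union of groups and free nodes. By (7), $\mathcal F'$ therefore determines the covariates of the free nodes and the covariate sum of each group. Since $\hat y^t$ is constant on groups, the whole forced trajectory is $\mathcal F'$-measurable. The residuals $\zeta_i-\bar\zeta_\Lambda$ are, given $\mathcal F'$, centred Gaussian with covariance at most $I$.

Recall that $|\bar B|\le n^{1-c_A+o(1)}$. By Lemma 3(a), it suffices to bound row $i$ of $\Gamma^\circ(\hat Y^t-Z)$. A column of $\hat Y^t-Z$ is a signed sum of indicators of groups contained in $\bar B$, plus a vector $v^t\in\{0,\pm1\}^n$ supported on $F$. By Lemma 3(b), the $O(1)$ indicators contribute at most $n^{-c_A/2+o(1)}$, for all $t$ at once. As $i\notin F$,
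$$(\Gamma^\circ v^t)_i=\frac1m\langle\zeta_i-\bar\zeta_\Lambda,\zeta^\top v^t\rangle+\frac1m\sum_{l\in F}v_l^t\langle\bar\zeta_\Lambda,\zeta_l\rangle .$$

Given $\mathcal F'$, the first term is centred Gaussian with standard deviation at most $\|\zeta^\top v^t\|/m$. This is $O(\sqrt{|F|/n})$ when $\|\Gamma\|=O(1)$. A union bound over $i$, $k$ and $t\le T_*$ bounds the term by $n^{c_A/8-c_A/2+o(1)}=o(n^{-c_A/3})$.

For the second term, $\bar\zeta_\Lambda$ and $\zeta_l$ are independent given $\mathcal F$. So w.h.p. $|\langle\bar\zeta_\Lambda,\zeta_l\rangle|=O(\sqrt{n\log n/|\Lambda|})$ for all $\Lambda$ and all $l\in F$. Summing over $l$ finishes the proof. ∎

Call a schedule **valid** if, for every $t\le T_*$, the next prescribed label of each non-free node is the unique maximizer of its row of $S(\hat y^t)$. By induction, a valid schedule has $y^t=\hat y^t$ for all $t\le T_*$.

### B.3 Stopping when $\kappa>w$

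Take $F=\bar B$, with groups $\mathcal C_a\setminus\bar B$. The bound in Lemma 4 is $o(1)$, so (6) shows that this schedule is valid. The errors of $y^t$ thus lie in $\bar B$ for all $t\le T_*$, and Condition 1 holds with $y^*=z$ and $\epsilon=c_A/2$.

By Lemma 6(b), each $R_t$ induces a forest whose trees have at most $M$ nodes. Every tree has a node of degree at most one. Apply Theorem 1 with $j=1$ and $\rho=1/M$.

### B.4 Oscillation when $\kappa<w$

**The ideal trajectory.** Let $\bar y^0=y^0$, and let $\bar y^{t+1}$ be the row-wise maximizer of $\bar S(\bar y^t)$. This sequence is $\mathcal F$-measurable. By (6), its errors stay in $\bar B$, so each component of $\bar B$ evolves autonomously on at most $K^M$ states.

The **type** of a node is its community together with its ideal label sequence. These sequences have preperiod and period at most $K^M$, so there are $O(1)$ types.

**Swapping pairs.** Apply Lemma 7 with $I=[-\frac32(w-\kappa),-\frac12(w-\kappa)]$. It gives at least $n^{1-2c-o(1)}$ components of $\bar B$ that are single edges. Let $O_1\subset\mathcal C_1$ and $O_2\subset\mathcal C_2$ be their sets of endpoints. These nodes lie outside $B'$, so $y^0$ labels them correctly.

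When both endpoints are correct, each prefers the label of the other by at least $(w-\kappa)/2$ in ideal score. After they swap, the advantage of each true label has risen by $2w-2\kappa_n$, so it is at least $(w-\kappa)/2-o(1)$. Labels $k\ge3$ trail by at least $\tau-O(1)$. The pair therefore swaps at every ideal step, with a gap bounded away from zero.

**The schedule.** We need a free set much smaller than $n^{1-c}$. Put $\delta=n^{-c_A/4}$ and $b=n^{1-3c/2}$.

First put in $F$ every component of $\bar B$ containing a node whose two largest ideal scores are at some time within $\delta$. By (6), such a node $i$ lies in $B$. It also satisfies $|H_{ia}-H_{ia'}-u|\le\delta$ for some $a\ne a'$ and some $u=wk+\kappa_nk'$, with integers $|k|\le2M$ and $|k'|\le2$. By Lemma 6(c) and Markov's inequality, these components contain at most $\delta n^{1-c+o(1)}$ nodes w.h.p.

Next, while some type has between $1$ and $b$ representatives in $\bar B\setminus(F\cup O_1\cup O_2)$, move the components of those representatives into $F$. Each type triggers this at most once. Since $b\le\delta n^{1-c}$, we end with
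$$|F|\le\delta n^{1-c+o(1)}.$$
The groups are the sets $\mathcal C_a\setminus\bar B$, the sets $O_1$ and $O_2$, and the classes of remaining nodes of the same type. Each group is prescribed its ideal labels.

**Validity.** The set $F$ is a union of components of $\bar B$. Hence $\bar S_{i:}(\hat y^t)=\bar S_{i:}(\bar y^t)$ for $i\in\bar B\setminus F$.

Groups other than $O_1,O_2$ have more than $b$ nodes. For them the bound in Lemma 4 is at most
$$n^{-c_A/3}+\delta n^{-c/4+o(1)}=o(\delta),$$
while their ideal gaps exceed $\delta$, by construction or by (6). For $O_1$ and $O_2$ the bound is at most $n^{-c_A/3}+\delta n^{o(1)}=o(1)$, while their gaps are bounded away from zero. So the schedule is valid, and the pairs swap at each of the first $T_*$ iterations of `IR-LSS`.

**Small dimension.** Suppose $d\le n^c$. Lemma 3 gives $S(y^0)=\bar S(y^0)+o(1)$. For every $y$ with errors in $B$, we have $|\Gamma^\circ U|_\infty=O(|B|\sqrt d\log n/n)=o(1)$, so again $S(y)=\bar S(y)+o(1)$. By (6) and induction, the errors lie in $B$ at all times $t\ge1$, and the pairs swap forever. ∎

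## C Proof of Theorem 3, part 2

All choices in Steps 1–3 are $\mathcal F$-measurable.

**Step 1: a stable background.** Among labellings that agree with $z$ outside $B$, let $y^\circ$ maximize
$$\langle H,U\rangle+\tfrac12\langle U,(wA+\kappa_nI)U\rangle .$$
Nodes of $B$ have no loops. Changing the label of $i\in B$ from $a=y_i^\circ$ to $k$ therefore changes this function by $\bar S_{ik}(y^\circ)-\bar S_{ia}(y^\circ)+\kappa_n$. So under $\bar S(y^\circ)$, every node of $B$ prefers its current label by at least $\kappa_n$. Lemma 3(b) gives $|\Gamma^\circ(Y^\circ-Z)|_\infty=o(1)$.

**Step 2: nodes that can hold either label.** Apply Lemma 7 with $I=[\frac54\kappa,\frac32\kappa]$. It gives a set $J\subset\mathcal C_1\cap B$ of at least $n^{1-c-o(1)}$ nodes that are isolated in $\bar B$. If $l\in J$ is labelled $2$, it prefers that label by
$$2\kappa_n-(H_{l1}-H_{l2})\in\big[\kappa/2-o(1),\,3\kappa/4+o(1)\big].$$
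This is positive but less than $\kappa_n$, and labels $k\ge3$ are far behind. Step 1 therefore forces $y_l^\circ=1$.

**Step 3: a 4-cycle.** W.h.p. there is an induced, loopless 4-cycle $Q\subset\mathcal C_1$, neither meeting nor adjacent to $\bar B$, such that
$$L_{i1}-L_{ik}=\tfrac12\|\mu_1-\mu_k\|^2+wm(p-q)+O(\tau)\qquad(i\in Q,\ k\ge2).\tag{8}$$
Indeed, $\mathcal C_1$ contains a 4-cycle w.h.p. because $mp\to\infty$, and the expected number of them is $O(\log^4n)$. The expected number with a chord or a loop is $o(1)$. By (9) below, so is the expected number that meet or neighbour $\bar B$. Given the presence of a cycle, (8) fails with probability at most $\exp(-\Omega(\sqrt{\log n}))$, by Bernstein's inequality and the Gaussian tail bound.

For $i\in Q$, put $\theta_i=\frac12(H_{i1}-H_{i2}-2w-\kappa)$. By (8), $\theta_i\asymp\log n$ and $H_{ik}\le H_{i2}+O(\tau)$ for $k\ge3$.

**Step 4: steering the centroids.** Condition on $\mathcal F$ and $(\zeta_i)_{i\in Q}$. The vectors $g_l=\sqrt m\,(\Gamma_{il})_{i\in Q}$, for $l\in J$, are i.i.d. centred Gaussian in $\mathbb R^4$. Their covariance is $\Gamma_{QQ}=\kappa I+o(1)$. Each lies within $\log^{-2}n$ of $\theta/\|\theta\|$ with probability $\Omega(\log^{-8}n)$.

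Since $c<1/2$, w.h.p. at least $\lfloor\sqrt m\,\|\theta\|\rfloor$ of them do. Let $J'$ consist of the first $\lfloor\sqrt m\,\|\theta\|\rfloor$ such nodes. Then $|J'|=O(\sqrt n\log n)$ and
$$\sum_{l\in J'}\Gamma^\circ_{il}=\theta_i+o(1)\qquad(i\in Q).$$

For $i\notin Q$, the same sum is $o(1)$, uniformly in $i$. To see this, split each row of $\zeta$ outside $Q$ into its projection on the span of $(\zeta_i)_{i\in Q}$ and an orthogonal part. The projections have norm $O(\sqrt{\log n})$, so they contribute $O(|J'|\log n/n)=o(1)$. The set $J'$ is determined by these projections, so the orthogonal parts are independent of it. As in Lemma 3(b), their off-diagonal contribution is $O(\sqrt{|J'|/n}\,\log n)=o(1)$. Finally, $\Gamma^\circ_{ii}=o(1)$.

**Step 5: the orbit.** Starting from $y^\circ$, give label $2$ to $J'$. Label $Q$ cyclically by $(1,2,1,2)$ to obtain $y^+$, and by $(2,1,2,1)$ to obtain $y^-$. Both labellings have at most $|B|+4$ errors.

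We have $|\Gamma^\circ|_\infty=o(1)$ and $D(y^\pm)=I+O(n^{-c+o(1)})$. Lemma 3(a) and Steps 1 and 4 then give
$$S_{i:}(y^\pm)=\bar S_{i:}(y^\pm)+\mathbf 1_{\{i\in Q\}}\,\theta_i\,(-1,1,0,\dots,0)+o(1).$$
Nodes outside $B\cup Q$ keep their labels, by (6). Nodes of $B\setminus J'$ have no neighbour in $J'\cup Q$, so they keep theirs by Step 1. Nodes of $J'$ keep label $2$, by Step 2.

For $i\in Q$, the scores of labels $1$ and $2$ are both $\frac12(H_{i1}+H_{i2})+O(1)$, which exceeds all other scores by Step 3. Their difference is
$$S_{i1}-S_{i2}=\begin{cases}(2w+\kappa)-4w+o(1)<0&\text{if $i$ has label $1$ and its two neighbours in $Q$ have label $2$,}\\[2pt] (2w+\kappa)-2\kappa+o(1)>0&\text{if $i$ has label $2$ and its two neighbours in $Q$ have label $1$.}\end{cases}$$
So exactly the four nodes of $Q$ move, and $\mathcal T(y^\pm)=y^\mp$. ∎

## D Proof of Theorem 4

If $c>1$, then $B$ is empty w.h.p., and Lemma 2 gives $y^t=z$ for $t\ge t_0$.

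Assume $1/2<c\le1$. For $t\ge t_0$ the errors lie in $B$, which spans no edge or loop. So row $i$ of $A(Y^t-Z)$ vanishes for $i\in B$. By (2) and Lemma 5(b), for such $i$ and $t$,
$$|S_{ik}(y^t)-H_{ik}|=O\Big(\kappa_n+\frac{|B|\sqrt d\log n}n+\frac{\log n}{\sqrt n}\Big)\le\delta:=\frac{d\log^2n}{\sqrt n}.$$

Let $B^*$ be the set of $i\in B$ for which two entries of $H_{i:}$ are within $2\delta$. Lemma 6(c) gives $\mathbb E|B^*|\le dn^{1/2-c+o(1)}$. Hence w.h.p. $|B^*|\le dn^{-\epsilon}$, where $\epsilon=(c-1/2)/2$.

From time $t_0+1$ on, each node of $B\setminus B^*$ carries the label $\arg\max_kH_{ik}$, so only nodes of $B^*$ can move. Restart the clock there and take $y^*=y^{t_0+1}$. As in the proof of Lemma 2, $|GY^*|_\infty\le|GZ|_\infty+O(1)\le\log n$. Conditions 1–3 hold with $j=0$ and $\rho=1$, and Theorem 1 applies. ∎

## E Technical lemmas

### E.1 Concentration inequalities

**Lemma 5.** *Fix $\epsilon>0$. W.h.p.:*

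*(a) All degrees are $O(\log n)$, and $\|A-\mathbb EA\|=O(\sqrt{\log n})$. Every set of $r\le n^{1-\epsilon}$ nodes spans at most $5r/4$ edges other than loops.*

*(b) $\|G\|=O(1)$, $\ |G-\kappa_nI|_\infty=O(\sqrt d\log n/n)$ and $|GZ|_\infty=O(\sqrt{\log n})$.*

*(c) $\|(G-\kappa_nI)_{RR}\|=o(\kappa_n)$, uniformly over sets $R$ with $1\le|R|\le2dn^{-\epsilon}$.*

*Proof.* The degree bound follows from Chernoff's inequality. The spectral bound is Theorem 5.2 of Lei and Rinaldo (2015), which gives $\|A-\mathbb EA\|=O(\sqrt{np})$ w.h.p. when all edge probabilities are at most $p$ and $np\gtrsim\log n$. The last claim of (a) fails with probability at most
$$\sum_{r\le n^{1-\epsilon}}\big[(en/r)(2rp)^{5/4}\big]^r=o(1).$$

For an $r\times d'$ standard Gaussian matrix, the following holds with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Its largest singular value is at most $\sqrt{d'}+\sqrt r+u$, and if $r\le d'$ its smallest is at least $\sqrt{d'}-\sqrt r-u$. This bounds $\|G\|$. Taking $u=2\sqrt{r\log n}$ and a union bound over $R$ gives (c).

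The entrywise bound in (b) is Bernstein's inequality. Finally, given $\xi_i$, the sum $\sum_{l\in\mathcal C_k\setminus\{i\}}G_{il}$ is centred Gaussian with variance at most $G_{ii}=O(1)$. This bounds $GZ$. ∎

### E.2 The borderline nodes

**Lemma 6.** *(a) For any deterministic $u\ge0$, w.h.p. $|B(u)|\le e^{u/2}n^{1-c+o(1)}$ and $|\bar B(u)|\le e^{u/2}n^{1-c_A+o(1)}$.*

*(b) There is a constant $M$ such that, w.h.p., every node has at most $M$ neighbours in $\bar B$, and the components of $\bar B$ are loopless trees with at most $M$ nodes. If $c>1/2$, then w.h.p. $B$ spans no edge.*

*(c) Uniformly in $i$, $a\ne a'$, deterministic $u\in\mathbb R$ and $\delta\ge1/n$, if $c\le1$ then*
$$\mathbb P\big(i\in B,\ |H_{ia}-H_{ia'}-u|\le\delta\big)\le\delta n^{-c+o(1)}.$$

*Proof.* For $k\ne z_i$,
$$\mathbb E\,e^{(L_{ik}-L_{iz_i})/2}=e^{-\|\mu_k-\mu_{z_i}\|^2/8}\big[(1-q+\sqrt{pq})(1-p+\sqrt{pq})\big]^m\le n^{-c+o(1)}.$$
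Markov's inequality gives $\mathbb P(i\in B(u))\le e^{u/2}n^{-c+o(1)}$. Dropping the Gaussian factor gives the same bound for $B'(u)$, with $c_A$ in place of $c$. This proves (a).

Fix a graph with $v$ vertices and $e$ edges, counting loops, and mark $r$ of its vertices. Deleting all edges among $v$ given nodes changes their margins by $O(1)$. The modified margins of different nodes are independent of each other and of the deleted edges. Hence
$$\mathbb E\,\#\{\text{copies with all marked vertices in }\bar B\}\le n^{v-e-rc_A+o(1)}.\tag{9}$$
The same holds for $B$, with $c$ in place of $c_A$. Apply this to trees with more than $1/c_A$ marked vertices, to loops and bounded cycles, and to a single edge in $B$. This proves (b).

For (c), we may assume $\delta\le1$. Condition on $A$ and $\xi$. Let $\Omega$ be the set of values of $x_i$ for which the event holds and $\|x_i\|\le C\sqrt{\log n}$. For large $C$, the norm restriction discards probability at most $n^{-3}$.

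Translate $\Omega$ by the vectors $3k\delta(\mu_a-\mu_{a'})/\|\mu_a-\mu_{a'}\|^2$, for integers $0\le k\le1/\delta$. The translates are disjoint, because $H_{ia}-H_{ia'}$ shifts by $3k\delta$. Each translation has length $O(1/\sqrt{\log n})$. It therefore changes the Gaussian density by a bounded factor, and each entry of $\ell_{i:}$ by $O(1)$. All translates thus lie in the event $\{i\in B(2\tau)\}$. Averaging over $A$ and $\xi$ gives $\mathbb P(x_i\in\Omega)\le C'\delta\,\mathbb P(i\in B(2\tau))$. ∎

### E.3 Nodes with prescribed scores

Let $I$ be a fixed bounded interval of positive length. A node $i\in\mathcal C_1\cup\mathcal C_2$ is **$I$-balanced** if
$$i\notin B',\qquad H_{iz_i}-H_{i,3-z_i}\in I,\qquad H_{ik}\le H_{iz_i}-\tau\quad(k\ge3).$$
By Lemma 5(b), w.h.p. all such nodes belong to $B$.

**Lemma 7.** *Let $c<1/2$. W.h.p., at least $n^{1-c-o(1)}$ components of $\bar B$ consist of one $I$-balanced node of $\mathcal C_1$. At least $n^{1-2c-o(1)}$ components consist of an edge joining an $I$-balanced node of $\mathcal C_1$ to one of $\mathcal C_2$.*

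*Proof.* Fix a set $\mathcal N$ with $\lfloor n/\log^3n\rfloor$ nodes in each of $\mathcal C_1$ and $\mathcal C_2$. Condition on a value of $\xi$ with $|GZ|_\infty=O(\sqrt{\log n})$. For $i\in\mathcal N$, let $N_{ik}$ count its neighbours in $\mathcal C_k\setminus\mathcal N$, and put
$$H'_{ik}=\ell_{ik}+wN_{ik}+(GZ)_{ik},\qquad \nu=\big\lfloor\sqrt{p'q'}\log n/K\big\rfloor .$$
Take $I'=I$ for the first claim and $I'=I+w$ for the second. Call $i\in\mathcal N$ a **candidate** if:

1. $N_{iz_i}=\nu+\lceil2\tau/w\rceil$, $\ N_{i,3-z_i}=\nu$, and $N_{ik}\le\nu$ for $k\ge3$;
2. $H'_{iz_i}-H'_{i,3-z_i}\in I'$;
3. $x_i$ is within distance $1$ of the line through $\mu_1$ and $\mu_2$.

**Counting candidates.** By Stirling's formula, the first event has probability
$$\exp\big(-(mp+mq-2m\sqrt{pq})+o(\log n)\big)=n^{-c_A+o(1)}.$$
Write $\sigma_0^2=\|\mu_1-\mu_2\|^2$. Given the first event, the second asks that $\ell_{iz_i}-\ell_{i,3-z_i}\sim\mathcal N(\sigma_0^2/2,\sigma_0^2)$ fall in an interval of fixed length at distance $O(\tau)$ from zero. This has probability $n^{-c_X+o(1)}$. The third event is independent of the others and has probability bounded below.

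Different nodes are candidates independently. So w.h.p. each of the two communities has at least $n^{1-c-o(1)}$ candidates. Edges inside $\mathcal N$ are independent of the candidates. As $c<1/2$, w.h.p. at least $n^{1-2c-o(1)}$ of them join candidates from different communities.

**Candidates are balanced.** For a candidate, $x_i$ is within $o(\sqrt{\log n})$ of $\bar\mu=(\mu_1+\mu_2)/2$. Since $\mu_1,\mu_2$ is a closest pair, the parallelogram law gives $\|\mu_k-\bar\mu\|^2\ge3\sigma_0^2/4$ for $k\ge3$. Hence $H'_{ik}\le H'_{iz_i}-\Omega(\log n)$.

It follows that a candidate for $I'=I$ is $I$-balanced if it has no edge inside $\mathcal N$. A candidate for $I'=I+w$ is $I$-balanced if its only edge inside $\mathcal N$ goes to the other community.

**Isolation.** Condition also on $(x_i,N_{i:})_{i\in\mathcal N}$ and, for a pair, on the edge joining it. A given candidate $i$ has a further edge or loop inside $\mathcal N$ with probability at most $|\mathcal N|p=o(1)$.

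Now reveal all remaining data except the edges from $i$ to $[n]\setminus\mathcal N$. In each $\mathcal C_k\setminus\mathcal N$, the neighbours of $i$ form a uniform subset of size $O(\log n)$. The set of nodes outside $\mathcal N$ that would belong to $\bar B$ if joined to $i$ is already determined. It is contained in $\bar B(2\tau)$, whatever the hidden edges are. So the probability that $i$ has a neighbour in $\bar B\setminus\mathcal N$ while $|\bar B(2\tau)|\le n^{1-c_A/2}$ is $O(n^{-c_A/2}\log n)$.

This size bound holds w.h.p. by Lemma 6(a). By Markov's inequality, w.h.p. only a vanishing fraction of the candidates, or of the candidate pairs, fail to form a component of the stated kind. ∎
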